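# A short proof of the continuous characterization of the maximum-edge biclique problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Gillis and Glineur associated with every bipartite graph $G$ a nonnegative rank-one approximation problem that depends on a penalty $d$. They showed that, for large $d$, its nontrivial local minima are the maximal bicliques of $G$, its global minima are the maximum bicliques, and its stationary points lie near bicliques. We give a short, self-contained proof of all three statements. The correspondence between minima and bicliques comes down to the sign of a two-by-two determinant in one direction and to a single inequality in the other. No singular values or perturbation estimates are needed. The argument for stationary points also lowers the penalty that guarantees correct rounding from $2\max(m,n)\sqrt{|E|}$ to $2\max(m,n)-1$, where $G$ has $m+n$ vertices and $|E|$ edges. Finally, we determine how small the penalty can be, in terms of $m$ and $n$, in the two statements about minima.

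**Keywords** Maximum-edge biclique problem · Nonnegative rank-one approximation · Local minima · Exact penalty

## 1 Introduction

When the rows and columns of a binary data matrix stand for two kinds of objects, such as documents and words, an all-ones submatrix singles out two fully related groups. In graph terms it is a *biclique*. Finding a biclique with the most edges is NP-hard [8], which makes formulations suited to local optimization attractive.

Gillis and Glineur [5], extending their report [4], gave such a formulation as a nonnegative rank-one approximation problem. Their theorem underlies a hardness result for cone-constrained singular values [1]. Its analogue for cliques [2] is used to show that rank-two nonnegative matrix factorization is NP-hard [9].

The proof in [5] has three parts. Local minima are shown to be maximal bicliques using the Eckart–Young theorem and the fact that every local minimum of unconstrained rank-one approximation is global. The converse is a perturbation analysis of four submatrices [5, Appendix A]. Stationary points are treated by a further series of blockwise estimates. Recently, Emine and Ghaddar [3] replaced the first part by a second-order argument on a product of spheres, and lowered the penalty it requires by a continuity argument. For the converse they refer to [5].

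### 1.1 Outline of the paper

Section 2 recalls the combinatorial problem. Section 3 states the characterization and proves it in full, in three steps.

- **Local minima are maximal bicliques.** A missing edge in the support gives a negative two-by-two principal minor of the Hessian (Lemma 2). The idea of testing the two ends of a missing edge is found in [3, Lemma 3.1]. Working with unnormalized variables removes the tangent projections and the expansion along curves used there.
- **Maximal bicliques are local minima.** One inequality, with no remainder terms to control, replaces Appendix A of [5] (Lemma 3). This is the main simplification.
- **Stationary points are near bicliques.** Multiplying two first-order bounds gives an entrywise estimate directly, and with it a better rounding threshold (Theorem 4).

Section 4 is not needed for this proof. It recovers the threshold of [3] without the continuity argument, and gives the best thresholds that depend only on the dimensions.

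### 1.2 Notation

We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the usual vector norms and $\|\cdot\|_F$ for the Frobenius norm. The vector $\mathbf 1_K$ is the indicator of the set $K$, and $e_i=\mathbf 1_{\{i\}}$. The support of a vector is the set of indices of its nonzero entries. Inequalities and maxima involving vectors are taken entry by entry.

## 2 Maximum-edge biclique problem

Throughout, $G$ is a bipartite graph with edge set $E\neq\emptyset$ and biadjacency matrix $A\in\{0,1\}^{m\times n}$. We identify its vertices with the rows and columns of $A$, so row $i$ is adjacent to column $j$ when $A_{ij}=1$.

A *biclique* is a pair $(K,L)$ of a set of rows and a set of columns with $K\times L\subseteq E$. It is called

- *maximal* if $K$ and $L$ are nonempty and no row or column can be added to it;
- *maximum* if $|K||L|$ takes its largest possible value, denoted $|E^*|$.

As in [5], $F(G)$, $B(G)$ and $H(G)$ are the sets of matrices $\mathbf 1_K\mathbf 1_L^T$ obtained from all bicliques, the maximal ones and the maximum ones, respectively. Thus $H(G)\subseteq B(G)\subseteq F(G)$.

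## 3 Continuous characterization of the maximum-edge biclique problem

Fix $d\ge0$. Let $M_{ij}=1$ if $A_{ij}=1$, and $M_{ij}=-d$ otherwise. The problem $\mathrm{R1N}_d(G)$ of [5] is to minimize

$$f(u,v)=\|M-uv^T\|_F^2=\|M\|_F^2-2u^TMv+\|u\|_2^2\|v\|_2^2 \tag{1}$$

over $u\in\mathbb R^m_+$ and $v\in\mathbb R^n_+$. At a biclique $(K,L)$, its value is

$$f(\mathbf 1_K,\mathbf 1_L)=\|M\|_F^2-|K||L|. \tag{2}$$

A large entry $-d$ acts in two ways. Inside the support of $uv^T$, it creates a direction of negative curvature. Next to a maximal biclique, it outweighs all the ones in its row or column, so that this row or column cannot profitably enter the support. These two effects give the two halves of the correspondence.

### 3.1 Additional definitions and notations

A pair $(u,v)$ is *nontrivial* if $u\ne0$ and $v\ne0$. A feasible pair is *stationary* if each partial derivative of $f$ is nonnegative, and is zero when the corresponding variable is positive. We have $\nabla_uf=2(\|v\|_2^2\,u-Mv)$, and similarly for $v$. Hence a nontrivial pair is stationary exactly when

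$$\|v\|_2^2\,u=\max(0,Mv)\qquad\text{and}\qquad \|u\|_2^2\,v=\max(0,M^Tu). \tag{3}$$

Let $\mathcal S_d(G)\supseteq\mathcal L_d(G)\supseteq\mathcal G_d(G)$ be the sets of matrices $uv^T$ given by the nontrivial stationary points, local minima and global minima of $\mathrm{R1N}_d(G)$. The choice of factorization is immaterial, because the rescaling $(u,v)\mapsto(cu,v/c)$ with $c>0$ preserves all three notions.

Theorems 1–4 below carry the same numbers as the results of [5] that they reprove.

### 3.2 Key lemmas

The first lemma reads off three consequences of (3). The bound in (a) also appears in [5, Lemma 4], and the reasoning for (c) in [3, Proposition 3.5].

**Lemma 1** *Let $(u,v)$ be a nontrivial stationary point with supports $K$ and $L$. Put $\alpha=\|v\|_1/\|v\|_2^2$ and $\beta=\|u\|_1/\|u\|_2^2$.*

(a) *We have $\|u\|_2^2\|v\|_2^2=u^TMv$ and $\|u\|_2\|v\|_2\le\sqrt{|E|}$.*

(b) *We have $u_i\le\alpha$, with equality exactly when row $i$ is adjacent to all of $L$. Likewise $v_j\le\beta$, with equality exactly when column $j$ is adjacent to all of $K$.*

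(c) *If $(K,L)$ is a biclique, then $uv^T\in B(G)$.*

*Proof* (a) By (3), $\|v\|_2^2u_i^2=u_i(Mv)_i$ for every $i$. Summing and using the Cauchy–Schwarz inequality gives
$$\|u\|_2^2\|v\|_2^2=u^TMv\le u^TAv\le\sqrt{|E|}\,\|u\|_2\|v\|_2 .$$

(b) We have $(Mv)_i\le\|v\|_1$, with equality exactly when $M_{ij}=1$ for all $j\in L$. Now apply (3). The case of columns is symmetric.

(c) By (b), every row adjacent to all of $L$ already lies in $K$, and symmetrically for columns. So $(K,L)$ is maximal. Also by (b), $u=\alpha\mathbf 1_K$ and $v=\beta\mathbf 1_L$. Then $\alpha=\|v\|_1/\|v\|_2^2=1/\beta$, so $uv^T=\mathbf 1_K\mathbf 1_L^T$. □

**Lemma 2** *If $(u,v)$ is a nontrivial local minimum with $\|u\|_2\|v\|_2\le d$, then $uv^T\in B(G)$.*

*Proof* Suppose that $u_i>0$, $v_j>0$ and $M_{ij}=-d$. By (1), the Hessian of $f$ with respect to the two variables $u_i$ and $v_j$ is
$$2\begin{pmatrix}\|v\|_2^2& d+2u_iv_j\\ d+2u_iv_j&\|u\|_2^2\end{pmatrix}.$$
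Both variables are free to move in either direction, so this matrix must be positive semidefinite. But its determinant is negative, since $\|u\|_2\|v\|_2\le d<d+2u_iv_j$. Hence the supports form a biclique, and Lemma 1(c) applies. □

### 3.3 Local and global optima of $\mathrm{R1N}_d(G)$

We now turn to the converse.

**Lemma 3** *If $d>\max(m,n)-1$, then $B(G)\subseteq\mathcal L_d(G)$.*

*Proof* Let $(K,L)$ be a maximal biclique and let $x,y\ge0$. Bound each term $(M_{ij}-x_iy_j)^2$ of $f(x,y)$ from below, by $0$ inside $K\times L$ and by $M_{ij}^2-2M_{ij}x_iy_j$ outside. The terms $M_{ij}^2$ outside $K\times L$ add up to $f(\mathbf 1_K,\mathbf 1_L)$, so

$$f(x,y)\ \ge\ f(\mathbf 1_K,\mathbf 1_L)-2\sum_{i\notin K}x_i\Big(\sum_{j=1}^nM_{ij}y_j\Big)-2\sum_{j\notin L}y_j\Big(\sum_{i\in K}M_{ij}x_i\Big). \tag{4}$$

By maximality, every row outside $K$ has a non-neighbor in $L$, and every column outside $L$ has a non-neighbor in $K$. At $(x,y)=(\mathbf 1_K,\mathbf 1_L)$, each sum in parentheses is therefore at most $\max(m,n)-1-d<0$. These sums stay negative in a neighborhood of that point, and there (4) gives $f(x,y)\ge f(\mathbf 1_K,\mathbf 1_L)$. □

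The sign of these sums is also exploited in [5], and in standard terms it expresses strict complementarity. The gain comes from evaluating the sums at the moving point $(x,y)$, which leaves no cross terms to estimate.

**Theorem 1** *For $d\ge\max(m,n)$, we have $\mathcal L_d(G)=B(G)$.*

*Proof* Lemmas 1(a) and 2 give $\mathcal L_d(G)\subseteq B(G)$ whenever $d\ge\sqrt{|E|}$. This condition holds because $|E|\le mn$. Lemma 3 gives the other inclusion. □

**Theorem 2** *We have $\mathcal G_d(G)=H(G)$ whenever $\mathcal L_d(G)\subseteq B(G)$, and in particular for $d\ge\max(m,n)$.*

*Proof* The feasible products $uv^T$ are the nonnegative matrices of rank at most one. They form a closed set, so one of them is nearest to $M$, and $f$ attains its minimum. Every minimizer is nontrivial, since by (2) a single edge does better than the zero matrix. Every minimizer thus gives a matrix in $\mathcal L_d(G)\subseteq B(G)$. By (2), the minimum is $\|M\|_F^2-|E^*|$, and it is attained exactly at the maximum bicliques. □

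### 3.4 Stationary points of $\mathrm{R1N}_d(G)$

#### 3.4.1 Stationary bicliques

**Theorem 3** *For $d\ge\max(m,n)$, we have $F(G)\cap\mathcal S_d(G)=B(G)$.*

*Proof* Lemma 1(c) gives the inclusion $\subseteq$, and Lemma 3 gives $\supseteq$. □

#### 3.4.2 Distance from a stationary point to a biclique

The biclique $(I,J)$ and inequality (5) in the next proof come from [5, Lemma 5 and Theorem 4]. The shortcut is to multiply (5) by the bound $u_i\le\alpha$.

**Theorem 4** *Let $d\ge\max(m,n)$ and $\delta=\max(m,n)/(d+1)$. For each $uv^T\in\mathcal S_d(G)$ there is a biclique $(I,J)$, with $I$ and $J$ nonempty, such that*
$$1\le u_iv_j\le\frac1{1-\delta}\ \text{ on } I\times J,\qquad 0\le u_iv_j<\delta\ \text{ elsewhere}.$$
*In particular, $\|uv^T-\mathbf 1_I\mathbf 1_J^T\|_F\le\sqrt{mn}\,\delta/(1-\delta)$, which is $\mathcal O(1/d)$ uniformly over $\mathcal S_d(G)$ as $d\to\infty$.*

*Proof* With $\alpha$ and $\beta$ as in Lemma 1, let $I=\{i:u_i=\alpha\}$ and $J=\{j:v_j=\beta\}$. By Lemma 1(b), $(I,J)$ is a biclique, and each $j\notin J$ has a non-neighbor $k$ with $u_k>0$. For this $k$, (3) gives $0<(Mv)_k\le\|v\|_1-(d+1)v_j$. Thus

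$$v_j<\frac{\|v\|_1}{d+1}\qquad\text{for all } j\notin J. \tag{5}$$

For $j\notin J$ and any $i$, it follows that
$$u_iv_j\le\alpha v_j<\frac{\|v\|_1^2}{(d+1)\|v\|_2^2}\le\frac n{d+1}\le\delta .$$
The case $i\notin I$ is symmetric.

Summing (5) over $j\notin J$ gives $|J|\beta\ge(1-\delta)\|v\|_1>0$. So $J$ is nonempty, as is $I$ by symmetry, and
$$(1-\delta)\beta\|v\|_1\le|J|\beta^2\le\|v\|_2^2\le\beta\|v\|_1 .$$
Dividing by $\|v\|_2^2$ yields $(1-\delta)\alpha\beta\le1\le\alpha\beta$. This is the required bound on $I\times J$, where $u_iv_j=\alpha\beta$. □

*Example 1* The biclique $(I,J)$ need not be maximal, as observed in [5, Example 1]. For the same graph, take
$$M=\begin{pmatrix}1&1\\1&-11/4\end{pmatrix},\qquad u=\begin{pmatrix}1\\1/4\end{pmatrix},\qquad v=\frac{20}{17}\,u .$$
This pair satisfies (3), and $I=J=\{1\}$. Since $\|u\|_2\|v\|_2=5/4<d$, Lemma 2 shows that it is not a local minimum.

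Let $\Phi$ replace the entries of a matrix that exceed $1/2$ by $1$, and the others by $0$.

**Corollary 1** *If $d\ge2\max(m,n)-1$, then $\Phi(uv^T)$ is a nonzero element of $F(G)$ for every $uv^T\in\mathcal S_d(G)$.*

*Proof* Theorem 4 applies with $\delta\le1/2$, so $\Phi(uv^T)=\mathbf 1_I\mathbf 1_J^T$. □

This contains [5, Corollary 2], which assumes $d\ge2\max(m,n)\sqrt{|E|}$. The proof of the characterization is now complete.

## 4 Smaller penalties and the Motzkin–Straus argument

Emine and Ghaddar [3, Theorem 3.3 and Proposition 3.5] obtained the following result, in an equivalent bilinear form, by following the optimal value as the penalty varies. We deduce it from Lemma 2 by the classical device of Motzkin and Straus [7] of shifting weight between two nonadjacent vertices (see also [6]).

**Theorem 5** (Emine and Ghaddar) *If $d\ge\sqrt{|E^*|}$, then $\mathcal L_d(G)\subseteq B(G)$ and $\mathcal G_d(G)=H(G)$.*

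*Proof* We claim that $q(x,y)=d\|x\|_2^2+d\|y\|_2^2-2x^TMy$ is nonnegative for all $x,y\ge0$. If $x_i,y_j>0$ and $M_{ij}=-d$, then $q(x+te_i,y-te_j)$ is affine in $t$. Moving to the better endpoint of $[-x_i,y_j]$ shrinks a support without increasing $q$. We may therefore assume that the supports form a biclique. In that case
$$2x^TMy=2\|x\|_1\|y\|_1\le2\sqrt{|E^*|}\,\|x\|_2\|y\|_2\le d\|x\|_2^2+d\|y\|_2^2,$$
which proves the claim.

Now scale a nontrivial local minimum so that $\|u\|_2=\|v\|_2$, and put $\sigma=\|u\|_2\|v\|_2$. By Lemma 1(a), $0\le q(u,v)=2\sigma(d-\sigma)$. Hence $\sigma\le d$, and Lemma 2 and Theorem 2 conclude the proof. □

When one side of the graph is small, a much lower penalty can suffice. To our knowledge, the following bound is new.

**Theorem 6** *If $d>\min(m,n)-1$, then $\mathcal L_d(G)\subseteq B(G)$ and $\mathcal G_d(G)=H(G)$. If $d>\max(m,n)-1$, then moreover $\mathcal L_d(G)=B(G)$.*

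*Proof* The first inclusion is proved in Appendix A. The rest follows from Theorem 2 and Lemma 3. □

*Remark 1 (Tightness of the bounds)* For $2\le m\le n$, neither threshold in Theorem 6 can be replaced by a smaller number. Take a complete bipartite graph with one edge removed, special cases of which appear in [5, Remark 1] and [3, Proposition 3.4]. Omitting the column of the missing edge gives a maximum biclique, which violates (3) when $d<m-1$. Omitting its row gives a maximal biclique, which violates (3) when $d<n-1$.

## 5 Conclusion

The correspondence of Gillis and Glineur between minima and bicliques follows from the first-order conditions, one minor of the Hessian and inequality (4). The first-order conditions alone place every stationary point near a biclique, and show that a penalty linear in the number of vertices suffices for rounding. In terms of the dimensions, the best thresholds are $\min(m,n)-1$ for global minima and $\max(m,n)-1$ for the full correspondence of local minima.

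## Appendix A: Proof of Theorem 6

By symmetry, assume $d>n-1$. Let $(u,v)$ be a nontrivial local minimum, scaled so that $\|u\|_2=1$. By Lemma 1(c), it suffices to show that its supports form a biclique. Deleting the rows and columns outside the supports preserves local minimality and the condition $d>n-1$. We may thus assume $u,v>0$, and must show that $M$ has no entry $-d$. With $\lambda=\|v\|_2^2$, conditions (3) become $Mv=\lambda u$ and $M^Tu=v$.

Suppose that column $j$ contains an entry $-d$. Write $u=p+r$, where $p$ keeps the entries of $u$ at the non-neighbors of $j$, and $r$ keeps the others. Put $a=M^Tp$ and $b=M^Tr$, so that $a+b=v>0$. Then $a_j=-d\|p\|_1<0$, and hence $b_j=\|r\|_1>0$.

For $k\ne j$ we have $a_k\le\|p\|_1$ and $b_k\le\|r\|_1$. Since $a_k$ and $b_k$ are not both negative, $a_kb_k\le\|p\|_1\|r\|_1$. Therefore
$$a^Tb\le(n-1-d)\,\|p\|_1\|r\|_1<0 .$$

Let $x=u+tp$ and $y=M^Tx/\|x\|_2^2$. We have
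$$\|x\|_2^2=1+(2t+t^2)\|p\|_2^2,\qquad a^Tv=p^TMv=\lambda\|p\|_2^2,\qquad \|a\|_2^2=a^Tv-a^Tb .$$
It follows that $\|M^Tx\|_2^2=\|v+ta\|_2^2=\lambda\|x\|_2^2-t^2a^Tb$. By (1), for $t\neq0$,
$$f(x,y)=\|M\|_F^2-\frac{\|M^Tx\|_2^2}{\|x\|_2^2}=f(u,v)+\frac{t^2\,a^Tb}{\|x\|_2^2}<f(u,v).$$
As $t\to0$, the pair $(x,y)$ tends to the positive pair $(u,v)$, so it is feasible for small $t$. This contradicts local minimality. □
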